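# Exact Thresholds for Individual Errors in Linear Approximation of Perceptron Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lower bounds on worst case errors allow the hard function to change with the dimension $n$ of the approximating subspace. We ask which bounds remain valid when one function must satisfy them for all large $n$. In $L_2([0,1]^d)$, the unit ball in variation with respect to half-spaces has Kolmogorov width of order $n^{-1/(2d)}$. For positive nonincreasing $\eta$, every fixed basis leaves some function in this ball with error at least of order $n^{-1/(2d)}\eta(\log\log n)$ for all large $n$ if and only if $\int_1^\infty\eta(t)t^{-1/2}\,dt<\infty$. One orthonormal basis is a counterexample for all divergent integrals. For networks with $k$ Heaviside perceptrons and nonincreasing bounds $\varepsilon_n$, the criterion is $\sum n^{k-1}\varepsilon_n^{2dk}<\infty$. Corresponding criteria are proved for nonnested subspaces and for powers of the ramp function.

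**Index Terms**—Fixed-basis approximation, individual lower bounds, Kolmogorov width, perceptron networks, variation with respect to half-spaces.

## SUMMARY OF NOTATION

| Symbol | Meaning |
|---|---|
| $\Vert f-V\Vert$ | Distance of $f$ from the set $V$ |
| $\mathrm{span}_kG$ | Linear combinations of at most $k$ elements of $G$ |
| $B_1(G)$, $\Vert\cdot\Vert_G$ | Closed convex hull of $G\cup-G$, and its Minkowski functional |
| $H_d$ | Characteristic functions of half-spaces, restricted to $[0,1]^d$ |
| $\Theta$, $\mathcal D_l$ | The cube $[0,1)^d$, and its partition into dyadic cubes of side $2^{-l}$ |
| $\ell(Q)$ | Side of the cube $Q$ |
| $\mathrm L_1,\mathrm L_2,\mathrm L_3$ | $\mathrm L_1(t)=1+\log_2t$, and its second and third iterates |

## I. INTRODUCTION

A user of an approximation method usually has one target function and enlarges the model until the error is acceptable. The standard comparisons of neural networks with linear methods quantify in the opposite order. They first fix the size of the linear model and then find a function that it approximates badly.

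Barron [1] gave the first comparison of this kind. Kůrková and Sanguineti [2] placed it in the framework of fixed versus variable bases. They bounded the Kolmogorov $n$-width of $H_d$ from below by a quantity of the form $c/(dn^{1/d})$, and showed that for each $n$-dimensional subspace some half-space has an error this large [2, Corollary 4]. Siegel and Xu [3] found the exact order $n^{-1/(2d)}$ of the width. Wu and Long [4] obtained estimates on the sphere with constants polynomial in $d$.

Less is known about a single target. Wu and Long showed that a fixed perceptron is hard for rotation-invariant random features, but this does not cover arbitrary bases. The usual passages from worst case bounds to a single target give large errors only along a subsequence. This is so in information-based complexity [5, Ch. 10], in learning theory [6], and in the separation results of E and Wojtowytsch [7]. Such statements allow the method to be much more accurate at other model sizes.

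Here we ask for large errors at all sizes. Call $(\varepsilon_n)$ an *individual lower bound* for a set $Y$ if, for every admissible sequence of subspaces $X_n$ with $\dim X_n\le n$, some $f\in Y$ satisfies
$$\liminf_{n\to\infty}\|f-X_n\|/\varepsilon_n>0 .$$
For positive nonincreasing $\varepsilon_n$ and $\eta$, we obtain the following necessary and sufficient conditions in $L_2([0,1]^d)$ (Theorems 3 and 4).

| Set $Y$ | Subspaces | Bound | Condition |
|---|---|---|---|
| $\mathrm{span}_kH_d$ | fixed basis | $\varepsilon_n$ | $\sum n^{k-1}\varepsilon_n^{2dk}<\infty$ |
| $\mathrm{span}_kH_d$ | arbitrary | $\varepsilon_n$ | $\sum n^{k}\varepsilon_n^{2dk}<\infty$ |
| $B_1(H_d)$ | fixed basis | $n^{-1/(2d)}\eta(\log\log n)$ | $\int_1^\infty\eta(t)t^{-1/2}dt<\infty$ |
| $B_1(H_d)$ | arbitrary | $n^{-1/(2d)}\eta(\log n)$ | $\int_1^\infty\eta(t)t^{-1/2}dt<\infty$ |

Thus the Kolmogorov width of the ball is not an individual lower bound for it. For fixed bases, the sequence
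$$n^{-1/(2d)}(\log\log n)^{-1/2}(\log\log\log n)^{-\beta}$$
is one exactly when $\beta>1$.

The table also decides whether the half-space in [2, Corollary 4] can be chosen independently of $n$. For arbitrary subspaces it cannot, since $k=1$ and $\varepsilon_n=n^{-1/d}$ give the harmonic series. For a fixed basis it can, with a bound of almost the order of the width.

Several classical ideas enter the proofs. We use the piecewise-polynomial approximation of Birman and Solomyak [8], the averaging method of Ismagilov [9] (see also [1], [2], [4]), and the smoothing property of the Radon transform [10]. The series tests are modeled on Khintchine's theorem [11]. The integral test has the form of Stechkin's criterion for absolute convergence [12], and we use his grouping of coefficients by rank. Choosing among many subspaces is the idea behind Temlyakov's nonlinear widths [13]. The main additional step is a greedy procedure (Lemma 2) that shares the variation of one function among infinitely many scales.

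Section II fixes the terminology. Section III constructs bases that are unusually accurate along subsequences. Section IV constructs functions that are hard at every size. Section V applies both constructions to perceptrons.

## II. PRELIMINARIES

### A. Linear Schemes

Throughout, $X$ is a real separable infinite-dimensional Hilbert space and $G$ is a bounded subset of it. The functional $\|\cdot\|_G$ is called *$G$-variation*. A *linear scheme* is a sequence of subspaces $X_n$ with $\dim X_n\le n$. It is a *fixed-basis scheme* if $X_n\subseteq X_{n+1}$ for all $n$. The scheme of an orthonormal basis consists of the spans of its first $n$ elements.

*Lemma 1:* Let $V_j$, $j\ge j_0$, be finite-dimensional subspaces, and let $n_j\ge\sum_{i=j_0}^j(\dim V_i+1)$. Then $X$ has an orthonormal basis whose scheme satisfies $V_j\subseteq X_{n_j}$ for all $j$.

*Proof:* For each $j$ in turn, list a basis of $V_j$ and the next term of a dense sequence in $X$. Apply the Gram–Schmidt process, omitting dependent vectors. ∎

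### B. Rates of Approximation

The letter $\eta$ denotes a positive nonincreasing function on $[1,\infty)$. We set
$$S(\eta)=\sum_{m\ge0}2^{m/2}\eta(2^m).$$
By monotonicity, $S(\eta)$ is finite if and only if $\int_1^\infty\eta(t)t^{-1/2}dt$ is. To treat both kinds of schemes together, we write
$$\mathrm L=\mathrm L_2\ \text{ for fixed-basis schemes},\qquad \mathrm L=\mathrm L_1\ \text{ for arbitrary linear schemes}.$$
Constants $C$ may change from line to line and may depend on $d$, $G$, and $k$.

## III. UPPER BOUNDS ALONG SUBSEQUENCES

### A. Subspaces Adapted to Families of Cubes

Let $|F|_{H^s(Q)}$ be the Sobolev seminorm of order $s$ on a cube $Q\subset\mathbb R^d$, taken in the Slobodeckij form for noninteger $s$. Its square is superadditive over disjoint cubes. We use the following standard estimate (see [8], or combine [14] with the Sobolev embedding). If $s>d/2$ and a continuous $F\in H^s(Q)$ is orthogonal in $L_2(Q)$ to all polynomials of degree less than $s$, then
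$$\sup_Q|F|\le C\,\ell(Q)^{s-d/2}|F|_{H^s(Q)}.\tag{1}$$

Let $\alpha\ge1/2$ and $s=\alpha+d/2$. We call $G$ *smooth of order $\alpha$* if there are finitely many continuous maps $g^\iota:[0,1]^d\to X$ such that

i) $G\subseteq\bigcup_\iota g^\iota(\Theta)$;

ii) for every $\phi\in X$, the functions $F_\iota(\theta)=\langle\phi,g^\iota(\theta)\rangle$ belong to $H^s(\Theta)$ and satisfy $|F_\iota|_{H^s(\Theta)}\le C\|\phi\|$.

This is a Sobolev variant of the smoothly parameterized dictionaries of [3]. In this section $G$ is smooth of order $\alpha$, and $\tau=\alpha/d$. With a finite sum $f=\sum_iw_ig^{\iota_i}(\theta_i)$ we associate the measure $\mu=\sum_i|w_i|\delta_{\theta_i}$.

*Proposition 1:* For every finite family $\mathcal P$ of disjoint dyadic cubes in $\Theta$, there is a subspace $V(\mathcal P)$ of dimension at most $C_0\,\mathrm{card}\,\mathcal P$ such that, whenever $\mu$ is carried by $\bigcup\mathcal P$,
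$$\|f-V(\mathcal P)\|\le C\Big(\sum_{Q\in\mathcal P}\ell(Q)^{2\alpha}\mu(Q)^2\Big)^{1/2}.$$

*Proof:* Let $V(\mathcal P)$ be spanned by the integrals $\int_Qp(\theta)g^\iota(\theta)\,d\theta$, where $Q\in\mathcal P$ and $p$ is a polynomial of degree less than $s$. For a unit vector $\phi\perp V(\mathcal P)$, estimate (1) applies to each $F_\iota$ on each $Q$. Hence
$$|\langle\phi,f\rangle|\le C\sum_\iota\sum_{Q\in\mathcal P}\mu(Q)\,\ell(Q)^\alpha|F_\iota|_{H^s(Q)}.$$
Apply the Cauchy–Schwarz inequality and superadditivity, and take the supremum over $\phi$. ∎

### B. Combinations of $k$ Elements

*Proposition 2:* Let $N_i\to\infty$ be positive integers, and let $\varepsilon_i>0$ satisfy $\sum_i(N_i\varepsilon_i^{1/\tau})^k=\infty$. Then there are subspaces $V_i$ with $\dim V_i\le N_i$ such that
$$\liminf_{i\to\infty}\|f-V_i\|/\varepsilon_i=0\quad\text{for every }f\in\mathrm{span}_kG.$$

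*Proof:* Put $x_i=\min(1,N_i\varepsilon_i^{1/\tau})$, so that $\sum x_i^k=\infty$. Choose $\delta_i\in(0,1]$ tending to zero with $\sum(\delta_ix_i)^k=\infty$. Let $l_i\ge0$ be the least integer with $2^{-dl_i}\le\delta_ix_i$. Then $\sum2^{-dkl_i}=\infty$.

Split the indices into consecutive finite blocks, on each of which this sum is at least $1$. Within a block, dyadic cubes of sides $2^{-l_i}$ can be positioned to cover $\Theta^k$: place them in order of decreasing size, each on an uncovered dyadic cube as long as one remains. We obtain cubes $Q_{i,1}\times\dots\times Q_{i,k}$, with $Q_{i,u}\in\mathcal D_{l_i}$, that cover every point of $\Theta^k$ infinitely often.

Let $j_i\ge0$ be the largest integer with $C_0k2^{dj_i}\le N_i$. For the finitely many $i$ with no such integer, set $V_i=\{0\}$. Otherwise set $V_i=V(\mathcal P_i)$, where $\mathcal P_i$ consists of the cubes of $\mathcal D_{l_i+j_i}$ contained in $\bigcup_uQ_{i,u}$. These cubes have volume at most $C\delta_i\varepsilon_i^{1/\tau}$.

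The $k$ parameters of $f$ lie in $\bigcup\mathcal P_i$ for infinitely many $i$. For those $i$, Proposition 1 gives $\|f-V_i\|\le C\delta_i^\tau\varepsilon_i\,\mu(\Theta)$. ∎

### C. Balls in $G$-Variation

For a general function of bounded variation, we refine a uniform partition where $\mu$ is concentrated. We first show that suitable refinements exist for every $\mu$. We then show that a short list, independent of $\mu$, contains refinements at least as good.

For an integer $m\ge0$, an *$m$-pattern* is a function
$$\kappa=\sum_{i=0}^m(1_{U_i}+1_{U_i'}),$$
where each of $U_i,U_i'$ is a union of at most $2^i$ cubes from a single $\mathcal D_l$ with $6i\le l\le12m$. The level $l$ may depend on the set. For any $\kappa$ that is constant on the cubes of $\mathcal D_{12m}$, put
$$E_m(\mu,\kappa)=\Big(\sum_{Q\in\mathcal D_{12m}}4^{-\kappa(Q)}\mu(Q)^2\Big)^{1/2}.$$

*Lemma 2:* For every finite positive measure $\mu$ on $\Theta$, there are $m$-patterns $\kappa_m$ such that
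$$\sum_{m\ge0}2^{m/2}E_m(\mu,\kappa_m)\le40\,\mu(\Theta).$$

*Proof:* Assume $\mu(\Theta)=1$ and set $\mu_0=\mu$. Given $\mu_i$, let $U_i$ maximize $\mu_i(U)$ over unions $U$ of at most $2^i$ cubes from a single $\mathcal D_l$ with $6i\le l\le12i$. Put $\nu_i=\mu_i(U_i)$, and obtain $\mu_{i+1}$ by halving $\mu_i$ on $U_i$. This removes mass $\nu_i/2$, so
$$\sum_i\nu_i\le2.\tag{2}$$

Fix $m$. Order the cubes of $\mathcal D_{12m}$ by their $\mu_m$-masses $a_1\ge a_2\ge\cdots$. For $0\le i\le2m$, let $U_i'$ be the union of the first $2^i$ cubes and let $A_i=\mu_m(U_i')$. If $m\le i\le2m$, then $6i\le12m\le12i$, so $U_i'$ competes in the definition of $U_i$. Therefore
$$A_i\le\mu_i(U_i')+\mu_m(\Theta)-\mu_i(\Theta)\le\nu_m+\dots+\nu_i\qquad(m\le i\le2m).\tag{3}$$

Define the $m$-pattern $\kappa_m=\sum_{i<m}1_{U_i}+\sum_{i\le m}1_{U_i'}$. For the $q$th cube $Q$, the number $2^{-\kappa_m(Q)}\mu(Q)$ equals $a_q$ halved once for each $i\le m$ with $2^i\ge q$. We estimate the Euclidean norm of these numbers in three ranges.

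- For $q\le2^m$, there are at least $m-\log_2q$ halvings. Each number is thus at most $2^{-m}qa_q\le2^{-m}A_m$, and their norm is at most $2^{-m/2}\nu_m$.
- For $2^i<q\le2^{i+1}$ with $m\le i<2m$, we have $a_q\le2^{-i}A_i$. The norm is at most $2^{-i/2}A_i$.
- For $q>4^m$, we have $a_q\le4^{-m}$ and $\sum a_q\le1$. The norm is at most $2^{-m}$.

Using (3) and $\sum_{j\ge0}2^{-j/2}<3.5$, we get
$$2^{m/2}E_m(\mu,\kappa_m)\le5\sum_{l\ge m}2^{(m-l)/2}\nu_l+2^{-m/2}.$$
Sum over $m$ and apply (2). ∎

*Lemma 3:* For every $m$, there is a list $\Lambda_m$ of at most $\exp(C2^m)$ nonnegative integer-valued functions, constant on the cubes of $\mathcal D_{12m}$, such that

i) $\int_\Theta4^{d\lambda}\le C$ for every $\lambda\in\Lambda_m$;

ii) every $m$-pattern is bounded from above by some $\lambda\in\Lambda_m$.

*Proof:* In a pattern $\kappa$, a set with index $i$ has volume at most $2^{i-6di}$. At a point where $i$ is the largest index of a set containing it, $\kappa\le2(i+1)$. Hence
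$$\int_\Theta4^{d\kappa}\le1+2\sum_{i\ge0}2^{i-6di}\,16^{d(i+1)}\le1+4\cdot16^d=:C_1.$$

We use a random covering argument. Form $2(m+1)$ independent random sets, two for each $i\le m$. For a set with index $i$, choose a level uniformly from $\{0,\dots,12m\}$ and retain each cube of that level independently with probability $p_i=4^{-d}2^{i-m}$. Let $\lambda$ be the sum of the characteristic functions of these sets.

Fix a pattern $\kappa$. Let $\mathcal A$ be the event that each random set has the level of the corresponding set of $\kappa$ and retains all of its cubes. On $\mathcal A$ we have $\lambda\ge\kappa$. Since $\sum_{i\le m}2^i(2d+m-i)\le C2^m$,
$$\Pr(\mathcal A)\ge(12m+1)^{-2(m+1)}\prod_{i=0}^mp_i^{2^{i+1}}\ge\exp(-C2^m).$$
The sets remain independent given $\mathcal A$. So, for every $\theta$,
$$\mathbb E\big[4^{d\lambda(\theta)}\mid\mathcal A\big]\le4^{d\kappa(\theta)}\prod_{i=0}^m(1+4^dp_i)^2\le e^4\,4^{d\kappa(\theta)}.$$
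By Markov's inequality, with probability at least $p=\frac12\exp(-C2^m)$ we have both $\lambda\ge\kappa$ and $\int4^{d\lambda}\le2e^4C_1$.

The number $R$ of patterns satisfies $\ln R\le C(m+1)^22^m$. Take $\lfloor p^{-1}\ln R\rfloor+1$ independent copies of $\lambda$ and discard those violating the integral bound. By the union bound, the remaining list has property ii) with positive probability. ∎

*Theorem 1:* Let $G$ be smooth of order $\alpha\ge1/2$, and let $\tau=\alpha/d$. There are a scheme of an orthonormal basis (with $\mathrm L=\mathrm L_2$) and a linear scheme (with $\mathrm L=\mathrm L_1$), each with the following properties. For every $f$ with $\|f\|_G<\infty$,

i) $\|f-X_n\|\le Cn^{-\tau}\|f\|_G$ for all $n$;

ii) for every $\eta$ with $S(\eta)=\infty$,
$$\liminf_{n\to\infty}\frac{\|f-X_n\|}{n^{-\tau}\eta(\mathrm L(n))}=0.$$

*Proof:* For $\lambda\in\Lambda_m$ and $j\ge12m$, subdivide each $Q\in\mathcal D_{12m}$ into cubes of side $2^{-j}4^{-\lambda(Q)}$. This gives $2^{dj}\int4^{d\lambda}$ cubes. As $2\alpha\ge1$, Proposition 1 yields a subspace $V(\lambda,j)$ of dimension at most $C_22^{dj}$ such that, for finite sums $f$,
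$$\|f-V(\lambda,j)\|\le C2^{-\alpha j}E_m(\mu,\lambda).\tag{4}$$
Fix integers $B\ge2(C_2+1)$ and $A\ge12d$ such that $J_m=2^{A2^m}\ge\mathrm{card}\,\Lambda_m$ for all $m$. Then $J_{m+1}-J_m\ge J_m\ge2^{12dm}$.

For the basis, assign to the integers $j\in[J_m,J_{m+1})$ elements $\lambda_j\in\Lambda_m$, using every element at least once. Lemma 1 gives an orthonormal basis with $V(\lambda_j,j)\subseteq X_{B2^{dj}}$ for all $j\ge J_0$. Put $\mathcal N_m=\{B2^{dj}:J_m\le j<J_{m+1}\}$.

For the second scheme, let $\mathcal N_m$ consist of the integers in $[BJ_m,BJ_{m+1})$. Assign to them elements $\lambda_n\in\Lambda_m$, again using every element. Put $X_n=V(\lambda_n,j)$, where $j$ is the largest integer with $B2^{dj}\le n$. For $n<BJ_0$, put $X_n=\{0\}$.

In both cases, i) follows from (4) and $E_m(\mu,\lambda)\le\mu(\Theta)$. Moreover, $\min\mathcal N_m\to\infty$, and there is an integer $m_0$ such that $\mathrm L(n)\le2^{m+m_0}$ for all $m$ and all $n\in\mathcal N_m$.

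Let $e_m(f)=\min_{n\in\mathcal N_m}n^\tau\|f-X_n\|$. By (4) and Lemma 3, $e_m(f)\le CE_m(\mu,\kappa)$ for every $m$-pattern $\kappa$. Lemma 2 therefore bounds $\sum_m2^{m/2}e_m(f)$ by a constant on $\mathrm{conv}(G\cup-G)$. Each $e_m$ is continuous and homogeneous, so Fatou's lemma gives
$$\sum_{m\ge0}2^{m/2}e_m(f)\le C\|f\|_G\tag{5}$$
for all $f$ of finite variation. If the lower limit in ii) were positive, we would have $e_m(f)\ge c\,\eta(2^{m+m_0})$ for some $c>0$ and all large $m$. Then (5) would force $S(\eta)<\infty$. ∎

## IV. LOWER BOUNDS VALID FOR ALL $n$

### A. Distances of Random Sums From Subspaces

Let $\tau,M>0$. We call a random element $g$ of $G$ *$(\tau,M)$-spread* if
$$\Pr\{\|g-V\|\le\varepsilon\}\le n(M\varepsilon)^{1/\tau}\tag{6}$$
for all $\varepsilon>0$, all $n\ge1$, and all subspaces $V$ with $\dim V\le n$. Put
$$\gamma=\min\{1,1/(2\tau)\},\qquad c_0=\tfrac15\,32^{-1/\gamma}.$$

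*Proposition 3:* Let $Z=\sum_{i=1}^K\xi_ig_i$, where the $g_i$ are $(\tau,M)$-spread, the $\xi_i$ are uniform on $[0,1]$, and all are independent. If $\dim V\le N$ and $K\le N$, then
$$\Pr\big\{\|Z-V\|\le c_0\sqrt K\,M^{-1}(2N)^{-\tau}\big\}\le16^{-K}.$$

*Proof:* Let $D_i$ be the distance of $g_i$ from $V+\mathrm{span}\{g_1,\dots,g_{i-1}\}$. By (6), $D_i>0$ almost surely. Put $Y_i=1/(M(2N)^\tau D_i)$. Conditionally on $g_1,\dots,g_{i-1}$, (6) gives $\Pr\{Y_i\ge y\}\le y^{-1/\tau}$. Since $\tau\gamma\le1/2$, the conditional expectation of $Y_i^\gamma$ is at most $2$.

Now fix all the $g_i$. The linear map sending $\xi\in\mathbb R^K$ to the projection of $\sum\xi_ig_i$ onto $V^\perp$ multiplies $K$-dimensional volume by $\prod D_i$. The unit ball of $\mathbb R^K$ has volume at most $(5/\sqrt K)^K$. So the conditional probability of the event is at most
$$\min\Big\{1,\prod_i5c_0Y_i\Big\}\le\prod_i(5c_0Y_i)^\gamma=32^{-K}\prod_iY_i^\gamma .$$
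Take expectations successively over $g_K,\dots,g_1$. ∎

### B. One Function for All Dimensions

*Theorem 2:* Suppose that $G$ has a $(\tau,M)$-spread random element and that $S(\eta)\le1$. There is a random $f\in B_1(G)$ such that, for each fixed-basis scheme (with $\mathrm L=\mathrm L_2$) and each linear scheme (with $\mathrm L=\mathrm L_1$), the inequality
$$\|f-X_n\|\ge c_0M^{-1}(8n)^{-\tau}\eta(\mathrm L(n))\tag{7}$$
holds for all $n\ge1$ with probability at least $2/3$, and for all large $n$ almost surely.

*Proof:* Let $Z_m$ be independent sums as in Proposition 3, with $K=2^m$, and put
$$f=\sum_{m\ge0}2^{-m/2}\eta(2^m)Z_m .$$
The coefficients of the elements of $G$ in this series sum to at most $S(\eta)$, so $f\in B_1(G)$.

For a fixed-basis scheme, let $\bar n$ be the least power of $2$ that is at least $n$. For an arbitrary scheme, let $\bar n=n$. In both cases $\bar n\le2n$ and $\|f-X_n\|\ge\|f-X_{\bar n}\|$. As $n$ ranges over the integers with $2^m\le\mathrm L(n)<2^{m+1}$, the number $\bar n$ takes at most $4^{2^m}$ values, and $2^m\le\mathrm L(n)\le\bar n$.

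Fix $m$ and one of these values, and condition on all $Z_l$ with $l\ne m$. Let $V$ be spanned by $X_{\bar n}$ and $f-2^{-m/2}\eta(2^m)Z_m$. By Proposition 3 with $N=2\bar n$,
$$\|f-X_{\bar n}\|\ge2^{-m/2}\eta(2^m)\|Z_m-V\|\ge c_0M^{-1}(4\bar n)^{-\tau}\eta(2^m)$$
outside an event of probability at most $16^{-2^m}$.

As $\eta(2^m)\ge\eta(\mathrm L(n))$, the probability that (7) fails for some $n$ in the $m$th range is at most $4^{-2^m}$. These numbers sum to less than $1/3$. The union bound and the Borel–Cantelli lemma give the two assertions. ∎

## V. INDIVIDUAL ERRORS FOR PERCEPTRON NETWORKS

### A. Perceptrons Are Smooth and Spread

From now on $X=L_2([0,1]^d)$, with $d\ge1$. For an integer $r\ge1$, let $t_+^r=\max(t,0)^r$, and let $t_+^0$ be the Heaviside function. For $r\ge0$, put
$$G_r=\{(v\cdot x+b)_+^r:\ \|v\|_\infty=1,\ |b|\le d+1\},\qquad\tau=\frac{2r+1}{2d}.$$
Then $G_0=H_d$. We write $x=(x_1,x')$ and use the Fourier transform $\hat u(\rho)=\int u(t)e^{-2\pi i\rho t}dt$.

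*Proposition 4:* The set $G_r$ is smooth of order $r+1/2$.

*Proof:* Up to a permutation of coordinates, each element of $G_r$ has the form $(\pm(x_1-y\cdot x'-a))_+^r$, with $(a,y)$ interior to the box $|a|\le d+2$, $\|y\|_\infty\le2$. Rescaling this box to $[0,1]^d$ gives $2d$ continuous maps whose images of $\Theta$ cover $G_r$.

Multiply $(\pm t)_+^r$ by a smooth compactly supported function equal to $1$ at all arguments that occur. The product $\psi$ satisfies $|\hat\psi(\rho)|\le C(1+|\rho|)^{-r-1}$. For $\phi\in X$, let $\Phi(\rho,x')=\int_0^1\phi(x_1,x')e^{2\pi i\rho x_1}dx_1$. By Parseval's identity in $x_1$, the inner product of $\phi$ with the perceptron is
$$F(a,y)=\int_{[0,1]^{d-1}}\int_{\mathbb R}\hat\psi(\rho)\Phi(\rho,x')e^{-2\pi i(\rho a+\rho x'\cdot y)}\,d\rho\,dx'.$$

The part with $|\rho|\le1$ is smooth, and each of its derivatives is bounded by a constant times $\|\phi\|$. In the remaining part, substitute $\omega=(\rho,\rho x')$. The Jacobian is $|\rho|^{d-1}$, and $|\omega|\le\sqrt d\,|\rho|$. For $s=r+(d+1)/2$, the squared $H^s(\mathbb R^d)$ norm of this part is therefore at most
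$$C\iint_{|\rho|>1}|\rho|^{2s}|\rho|^{-2r-2}|\rho|^{1-d}|\Phi(\rho,x')|^2\,d\rho\,dx'\le C\|\phi\|^2.\qquad∎$$

*Proposition 5:* Let $(a,y)$ be uniform on $\mathcal B=[\frac14,\frac12]\times[0,\frac1{4d}]^{d-1}$. Then $g_{a,y}(x)=(x_1-y\cdot x'-a)_+^r$ is $(\tau,M)$-spread for some $M=M(d,r)$. For $r=0$, one can take $M=21d^{3/4}$.

*Proof:* Put $p=d+r$. For $0<t\le1/(4p)$, define
$$Tf(x)=2^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi f(x_1+it,x').$$
This is an operator of norm at most $1$ from $X$ to $L_2([0,\frac34]\times[0,1]^{d-1})$. We have $Tg_{a,y}(x)=u_t(x_1-y\cdot x'-a)$, where $u_t(z)=t^ru(z/t)$ and
$$u(z)=2^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi(z+i)_+^r .$$
The function $u$ is supported in $[-p,0]$, and $\frac14\le a+y\cdot x'\le\frac34$. Hence
$$\|Tg_{a,y}\|^2=t^{2r+1}\|u\|_2^2.\tag{8}$$
Also $|\hat u(\rho)|=r!\,|\sin\pi\rho|^p/|2\pi\rho|^{r+1}$. Since $2p\ge2r+d+1$, this gives
$$|\hat u_t(\rho)|^2|\rho|^{1-d}\le(r!)^24^{-r-1}\pi^{d-1}t^{2r+1+d}.$$

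Let $\phi$ be a unit vector in the target space of $T$, extended by zero. The density of $(a,y)$ is $4(4d)^{d-1}$. Extend the integration to all $(a,y)\in\mathbb R^d$, apply Plancherel's theorem in $a$, and change variables from $y$ to $-\rho y$. We obtain
$$\mathbb E\langle\phi,Tg_{a,y}\rangle^2\le4(4d)^{d-1}\iint|\hat u_t(\rho)|^2|\hat\phi(\rho,-\rho y)|^2\,d\rho\,dy\le(r!)^24^{-r}(4\pi d)^{d-1}t^{2r+1+d}.\tag{9}$$

Given $\varepsilon$, define $t$ by $t^{2r+1}\|u\|_2^2=4\varepsilon^2$. Suppose first that $t\le1/(4p)$. If $\|g_{a,y}-V\|\le\varepsilon$, then by (8) the projection of $Tg_{a,y}$ onto $TV$ carries at least three quarters of its squared norm. Summing (9) over an orthonormal basis of $TV$ and using Markov's inequality, we get
$$\Pr\{\|g_{a,y}-V\|\le\varepsilon\}\le\tfrac43(r!)^24^{-r}(4\pi d)^{d-1}\|u\|_2^{-2}\,nt^d .$$
If $t>1/(4p)$, the probability is trivially at most $n(4pt)^d$. As $t^d$ is a constant multiple of $\varepsilon^{1/\tau}$, (6) follows.

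For $r=0$, we have $\|u\|_2^2=4^{-d}\binom{2d-2}{d-1}\ge1/(8\sqrt d)$, so $t\le32\sqrt d\,\varepsilon^2$. Both bounds are then at most $n(4\pi dt)^d\le n(21d^{3/4}\varepsilon)^{2d}$. ∎

### B. Networks With $k$ Hidden Units

*Theorem 3:* Let $d,k\ge1$ and $r\ge0$, and let $(\varepsilon_n)$ be positive and nonincreasing. Consider the series
$$\sum_nn^{k-1}\varepsilon_n^{k/\tau}\ \text{ for fixed-basis schemes},\qquad\sum_nn^k\varepsilon_n^{k/\tau}\ \text{ for arbitrary linear schemes}.$$

i) Suppose the series converges, and fix a scheme of the corresponding kind. Then, for Lebesgue almost all $(v_u,b_u)_{u\le k}$ whose hyperplanes meet $(0,1)^d$, and for all nonzero $w_1,\dots,w_k$, the network $f=\sum_uw_u(v_u\cdot x+b_u)_+^r$ satisfies $\|f-X_n\|/\varepsilon_n\to\infty$.

ii) Suppose the series diverges. Then some scheme of the corresponding kind satisfies $\liminf_n\|f-X_n\|/\varepsilon_n=0$ for every $f\in\mathrm{span}_kG_r$.

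Thus $(\varepsilon_n)$ is an individual lower bound for $\mathrm{span}_kG_r$ exactly when the series converges.

*Proof:* By monotonicity, the first series converges if and only if $\sum_i(2^i\varepsilon_{2^i}^{1/\tau})^k$ does.

i) For almost all parameters the $k$ hyperplanes are distinct. It suffices to argue in a neighborhood of one such tuple, since countably many neighborhoods cover them all.

For each $u$, choose a point of the open cube that lies on the $u$th hyperplane and on no other. Choose an invertible affine map $A_u$ of $[0,1]^d$ onto a small parallelepiped around this point, contained in the cube and disjoint from the other hyperplanes, such that
$$v_u\cdot A_ux+b_u=c_u(x_1-y_u\cdot x'-a_u),\qquad c_u>0,\quad(a_u,y_u)\in\mathrm{int}\,\mathcal B.$$
With the maps $A_u$ fixed, these properties persist in a neighborhood of the tuple. On that neighborhood, $(c_u,a_u,y_u)_{u\le k}$ are smooth coordinates.

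The function $f\circ A_u$ differs from $w_uc_u^rg_{a_u,y_u}$ by a polynomial of degree at most $r$. Let $X_{n,u}$ be spanned by all such polynomials and by $\{h\circ A_u:h\in X_n\}$. Then $\dim X_{n,u}\le Cn$ and, with $C_f$ independent of $n$,
$$\Delta_n:=\max_{u\le k}\|g_{a_u,y_u}-X_{n,u}\|\le C_f\|f-X_n\|.$$
If the $(a_u,y_u)$ are independent and uniform on $\mathcal B$, Proposition 5 gives
$$\Pr\{\Delta_n\le\varepsilon\}\le C(n\varepsilon^{1/\tau})^k.$$

For arbitrary schemes, apply the Borel–Cantelli lemma to the events $\Delta_n\le R\varepsilon_n$, for each positive integer $R$. For fixed-basis schemes, apply it to the events $\Delta_{2^{i+1}}\le R\varepsilon_{2^i}$, and use the monotonicity of $\Delta_n$ and $\varepsilon_n$ for $2^i\le n<2^{i+1}$. In both cases $\Delta_n/\varepsilon_n\to\infty$ almost surely.

ii) By Proposition 4, we may apply Proposition 2. For arbitrary schemes, take $N_n=n$. For fixed-basis schemes, take $N_i=2^{i-2}$, $i\ge2$, with tolerances $\varepsilon_{2^i}$. Lemma 1 then gives an orthonormal basis with $V_i\subseteq X_{2^i}$. ∎

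*Corollary 1:* In $L_2([0,1]^d)$ the following hold.

i) For every fixed-basis scheme, there is $h\in H_d$ such that
$$\|h-X_n\|\ge\frac{1}{84\,d^{3/4}}\big(n\,\mathrm L_1(n)^2\big)^{-1/(2d)}\quad\text{for all }n\ge1.$$

ii) There is an orthonormal basis with $\liminf_n(n\log n)^{1/(2d)}\|h-X_n\|=0$ for every $h\in H_d$.

iii) There is a linear scheme with $\liminf_nn^{1/d}\|h-X_n\|=0$ for every $h\in H_d$.

*Proof:* By Proposition 5, for $i\ge0$ the event
$$\|g_{a,y}-X_{2^i}\|\le(21d^{3/4})^{-1}\big(2^{i+1}(i+1)^2\big)^{-1/(2d)}$$
has probability at most $\frac12(i+1)^{-2}$. These probabilities sum to less than $1$, so some half-space avoids all the events. For $2^{i-1}<n\le2^i$ we have $2^{i+1}(i+1)^2\le16n\mathrm L_1(n)^2$, which proves i). Parts ii) and iii) follow from Theorem 3 ii) with $k=1$. ∎

Subsequences cannot be avoided in ii) and iii). For any linear scheme and any $c>0$, (6) and Fatou's lemma show that $\|g_{a,y}-X_n\|\le cn^{-\tau}$ holds for all large $n$ with probability at most $(Mc)^{1/\tau}$. Hence $\limsup_nn^\tau\|g_{a,y}-X_n\|>0$ almost surely.

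### C. Balls in Variation With Respect to Perceptrons

*Theorem 4:* Let $d\ge1$ and $r\ge0$, and let $\eta$ be positive and nonincreasing. In $L_2([0,1]^d)$, the following are equivalent.

i) $n^{-(2r+1)/(2d)}\eta(\mathrm L_2(n))$ is an individual lower bound for $B_1(G_r)$ with respect to fixed-basis schemes.

ii) $n^{-(2r+1)/(2d)}\eta(\mathrm L_1(n))$ is an individual lower bound for $B_1(G_r)$ with respect to arbitrary linear schemes.

iii) $\int_1^\infty\eta(t)t^{-1/2}\,dt<\infty$.

Moreover, one orthonormal basis, whose worst case error on $B_1(G_r)$ is $O(n^{-(2r+1)/(2d)})$, refutes i) for every $\eta$ violating iii).

*Proof:* If iii) holds, apply Proposition 5 and Theorem 2 to $\eta/S(\eta)$. If it fails, apply Proposition 4 and Theorem 1. ∎

Condition iii) is unchanged when the argument of $\eta$ is multiplied by a constant. By monotonicity, $\mathrm L_1(n)$ and $\mathrm L_2(n)$ may therefore be replaced by $\log n$ and $\log\log n$, as in the Introduction.

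The distribution of $f$ in Theorem 2 does not depend on the scheme. So let $X_n$ be spanned by the first $n$ terms of any sequence of random elements of $X$, such as random features or the sections of a fixed kernel at sample points. By Fubini's theorem, some deterministic $f\in B_1(G_r)$ almost surely satisfies (7) for all large $n$.

Finally, let $P_d(\sigma)=\{\sigma(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$, where $\sigma$ is *sigmoidal*: bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. By [2, Proposition 10], $B_1(P_d(\sigma))\supseteq B_1(H_d)$, with equality when $\sigma$ is continuous and nondecreasing.

*Corollary 2:* Let $\sigma$ be sigmoidal.

i) For every $\beta>1$ there is $c_\beta>0$, depending only on $\beta$, with the following property. For every $d$ and every fixed-basis scheme, some $f\in B_1(H_d)\subseteq B_1(P_d(\sigma))$ satisfies
$$\|f-X_n\|\ge\frac{c_\beta\,d^{-3/4}\,n^{-1/(2d)}}{\mathrm L_2(n)^{1/2}\,\mathrm L_3(n)^{\beta}}\quad\text{for all }n\ge1.$$

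ii) If $\sigma$ is continuous and nondecreasing, then for every $d$ there is an orthonormal basis such that every $f\in B_1(P_d(\sigma))$ satisfies
$$\liminf_{n\to\infty}\ n^{1/(2d)}\,\mathrm L_2(n)^{1/2}\,\mathrm L_3(n)\,\|f-X_n\|=0.$$

*Proof:* For $\eta(t)=t^{-1/2}\mathrm L_1(t)^{-\beta}$, we have $S(\eta)=\sum_{m\ge0}(m+1)^{-\beta}$. For i), apply Theorem 2 to $\eta/S(\eta)$, with $\tau=1/(2d)\le1/2$, $c_0=1/160$, and $M=21d^{3/4}$. For ii), apply Theorem 1 with $\beta=1$. ∎

We can now compare the two methods on one function. A network with $n$ Heaviside perceptrons has $N=n(d+2)$ free parameters. The Maurey–Jones–Barron theorem [2, Theorem 1] bounds its error on $B_1(H_d)$ by $n^{-1/2}$. Since $(d+2)^{1/(2d)}\le\sqrt3$, the function of Corollary 2 i) satisfies, for every $n$,
$$\|f-\mathrm{span}_nH_d\|\le n^{-1/2},\qquad\|f-X_N\|\ge\frac{c_\beta\,d^{-3/4}\,n^{-1/(2d)}}{\sqrt3\;\mathrm L_2(N)^{1/2}\,\mathrm L_3(N)^\beta}.$$
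By Corollary 2 ii), the second estimate cannot be extended to $\beta=1$, even with a constant depending on $d$ and $f$. We do not claim that the factor $d^{-3/4}$ is optimal.
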